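\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oLambda}{\overline{\Lambda}}
\newcommand{\olambda}{\overline{\lambda}}
\newcommand{\opa}{\overline{\mathrm{pa}}}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\elr}{\mathrm{elr}}
\DeclareMathOperator{\Cov}{Cov}

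\title{A Short Proof of the Latent-Subgraph Criterion\\ for Linear Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent-subgraph criterion of Sturma and Drton is a graphical condition under which semi-direct effects in a linear causal model with arbitrary latent structure are rational functions of the observed covariances. We prove their theorem in full generality, directed cycles included, using only elementary linear algebra. The original proof relies on the trek separation theorem and on an analysis of the monomials in a determinant. We replace the former by solving $r$ homogeneous linear equations in $r+1$ unknowns, and the latter by setting parameters to zero or one. The effects are then given by the usual instrumental variable formula.
\end{abstract}

\section{Introduction}

A causal effect can be learned from observational data only if the distribution of the observed variables determines it. For linear structural equation models, this can often be read off a graph. The half-trek criterion of \citet{foygel2012} does so for models with correlated errors. Its latent-factor version \citep{barber2022}, recently extended by \citet{hochsprung2026}, treats explicit latent variables that have no parents. The \emph{latent-subgraph criterion} of \citet{sturma2025} places no restriction on the latent variables. This note gives a short, self-contained proof of that criterion.

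The setting is a finite directed graph $G=(V,D)$, possibly with cycles, whose node set $V=\cO\sqcup\cL$ consists of observed nodes $\cO$ and latent nodes $\cL$. The random vector $X=(X_u)_{u\in V}$ solves
\begin{equation}\label{eq:sem}
X=\Lambda^\top X+\varepsilon .
\end{equation}
Here $\Lambda=(\lambda_{uw})$ vanishes outside the edge set $D$, and the noise terms $\varepsilon_u$ are independent and centered, with covariance matrix $\Phi=\operatorname{diag}(\phi_u)$. The task is to recover, from the covariance matrix $\Sigma$ of $X_\cO$, the matrix of \emph{semi-direct effects}
\begin{equation}\label{eq:semi-direct}
\oLambda=(\olambda_{uw})=\Lambda_{\cO,\cO}+\Lambda_{\cO,\cL}(I-\Lambda_{\cL,\cL})^{-1}\Lambda_{\cL,\cO}.
\end{equation}
We work with the \emph{residuals} $\eta_w=X_w-\sum_{u\in\cO}\olambda_{uw}X_u$ for $w\in\cO$. The residual $\eta_w$ becomes available as soon as column $w$ of $\oLambda$ has been identified.

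\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,thick,inner sep=1pt,minimum size=6mm},
                    every path/.style={thick}]
\node (1) at (-3,1.2) {$v_1$};
\node[fill=lightgray] (h1) at (-1.5,1.2) {$h_1$};
\node[fill=lightgray] (h2) at (0,1.2) {$h_2$};
\node (2) at (-1.95,0) {$v_2$};
\node (3) at (-0.65,0) {$v_3$};
\node (4) at (0.65,0) {$v_4$};
\node (5) at (1.95,0) {$v_5$};
\draw[blue,-latex] (1)--(h1);
\draw[blue,-latex] (3)--(4);
\foreach \x in {2,3,4,5} {\draw[red,dashed,-latex] (h2)--(\x);}
\draw[red,dashed,-latex] (h1)--(h2);
\end{tikzpicture}
\caption{A graph from \citet[Figure 2(a)]{sturma2025}. Latent nodes are gray, and the edges leaving them are dashed.}
\label{fig:example}
\end{figure}

\begin{example}\label{ex:intro}
In Figure~\ref{fig:example}, regressing $X_{v_5}$ on $X_{v_1}$ gives the residual $\eta_{v_5}$. With $\psi=\lambda_{h_2v_4}/\lambda_{h_2v_5}$, the latent noise cancels from $\zeta=\eta_{v_4}-\psi\eta_{v_5}=\varepsilon_{v_4}-\psi\varepsilon_{v_5}$. Thus the error term in
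\[
X_{v_4}=\olambda_{v_1v_4}X_{v_1}+\olambda_{v_3v_4}X_{v_3}+\psi\,\eta_{v_5}+\zeta
\]
is uncorrelated with $X_{v_1},X_{v_2},X_{v_3}$, which can serve as instruments for the three coefficients.
\end{example}

Our proof follows this example. For a node $v$, we write $X_v=U^\top\beta+\zeta$, where $\beta$ contains the effects into $v$. We then show that a vector $W$ of instruments is \emph{valid}, meaning $\Cov(W,\zeta)=0$, and \emph{relevant}, meaning that $\Cov(W,U)$ is invertible. This gives
\begin{equation}\label{eq:iv}
\beta=\Cov(W,U)^{-1}\Cov(W,X_v).
\end{equation}
The main point is the choice of $\zeta$. The criterion supplies $r+1$ residuals and two separating sets of latent nodes of total size $r$. We take a combination of the residuals that satisfies one linear equation for each member of each set. Such a combination always exists, and its validity can be read off the structural equations.

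The only earlier proof we know is that of \citet[Section 6 and Appendices A and B]{sturma2025}. It obtains the identifying equations from two results of \citet{sullivant2010} on trek separation, whose proofs use the Gessel--Viennot--Lindstr\"om lemma and Menger's theorem. It obtains invertibility from a Cauchy--Binet expansion and an edge-by-edge argument that a certain monomial cannot cancel. We need none of these tools.

The linear system behind \eqref{eq:iv} is that of \citet{sturma2025}, who build on \citet{foygel2012} and \citet{barber2022}. Residuals appear as instruments in \citet{chen2016} and, for the half-trek criterion, in \citet{mareis2026}. Removing confounding with the help of proxies is the idea of \citet{kuroki2014} and \citet{miao2018}. \citet{spirtes2013} derives the rank bound of trek separation from the structural equations, assuming acyclicity below the separating sets. Finally, Lemma~\ref{lem:support} is a variant of a standard fact on sparse linear systems \citep{gilbert1994}, and evaluating determinants along disjoint paths, one factor of a product at a time, is familiar from network coding \citep{koetter2003}.

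Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lsc} states the theorem. Section~\ref{sec:tools} proves validity and relevance, and Section~\ref{sec:discussion} comments on the argument. Appendix~\ref{sec:proof} combines the two properties to prove the theorem.

\section{Preliminaries}\label{sec:prelim}

This section describes the residuals through a subgraph of $G$ and recalls the notions of identifiability and treks used by \citet{sturma2025}.

\subsection{Residuals and the Covariance Matrix}\label{sec:residuals}

We regard the parameters $\lambda_{uw}$, for $u\to w\in D$, and $\phi_u$, for $u\in V$, as indeterminates, and compute in the field $\bF=\bR(\lambda,\phi)$. A \emph{variable} is a linear form $a^\top\varepsilon$ with $a\in\bF^V$, and $\Cov(a^\top\varepsilon,b^\top\varepsilon)=a^\top\Phi b$. For two vectors of variables, $\Cov$ denotes the matrix of pairwise covariances.

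Given a subgraph $G'$ of $G$ with node set $V$, let $\Lambda_{G'}$ be $\Lambda$ with the entries of all edges outside $G'$ set to zero. The matrices $\Lambda_{G'}$ and $\oLambda$ vanish at $\lambda=0$. Therefore
\begin{equation}\label{eq:minors}
\text{all principal minors of $I-\Lambda_{G'}$ and of $I-\oLambda$ are nonzero in $\bF$.}
\end{equation}
We write $X^{G'}=(I-\Lambda_{G'})^{-\top}\varepsilon$, so that $X=X^G$.

The \emph{latent subgraph} $G_\lat$ keeps exactly the edges that start at a latent node. Put $\Lambda_\lat=\Lambda_{G_\lat}$ and $\eta=X^{G_\lat}$. Then
\begin{equation}\label{eq:residuals}
\eta=\Lambda_\lat^\top\eta+\varepsilon
\qquad\text{and}\qquad
X_\cO=\oLambda^\top X_\cO+\eta_\cO .
\end{equation}
The first equation is the definition of $\eta$. Subtracting it from \eqref{eq:sem} gives
\[
X-\eta=(\Lambda_{\cO,V})^\top X_\cO+(\Lambda_{\cL,V})^\top(X_\cL-\eta_\cL).
\]
The latent rows say that $X_\cL-\eta_\cL=(I-\Lambda_{\cL,\cL})^{-\top}(\Lambda_{\cO,\cL})^\top X_\cO$, and the observed rows then become the second equation. So $\eta_\cO$ is the vector of residuals. With $\Omega=\Cov(\eta_\cO,\eta_\cO)$ we obtain $\Sigma=(I-\oLambda)^{-\top}\Omega(I-\oLambda)^{-1}$, the parametrization in \citet[Definition 2.1]{sturma2025}.

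\subsection{Identifiability}

Directed paths may repeat nodes and may consist of a single node. The \emph{descendants} of $u$ are the endpoints of the directed paths starting at $u$. For $u,w\in\cO$, write $u\rightsquigarrow w$ if some directed path from $u$ to $w$ has at least one edge and only latent interior nodes. Set $\opa(w)=\{u\in\cO:u\rightsquigarrow w\}$. Expanding the inverse in \eqref{eq:semi-direct} as a geometric series shows that $\olambda_{uw}=0$ unless $u\rightsquigarrow w$.

Let $\Theta$ be the set of real parameter values for which all $\phi_u$ are positive and both $I-\Lambda_{\cL,\cL}$ and $I-\oLambda$ are invertible.

\begin{definition}
The effect $\olambda_{uw}$ is \emph{rationally identifiable} if there are real polynomials $f,g$ such that $g(\Sigma)\neq0$ and $\olambda_{uw}=f(\Sigma)/g(\Sigma)$ at all points of $\Theta$ outside a proper algebraic subset.
\end{definition}

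As $\Theta$ is open and nonempty, such an identity holds outside a proper algebraic subset exactly when it holds in $\bF$. Hence $\olambda_{uw}$ is rationally identifiable if and only if it belongs to the subfield $\bK\subseteq\bF$ generated over $\bR$ by the entries of $\Sigma$.

\subsection{Treks}

We use the terminology of \citet{sullivant2010}. A \emph{trek} from $u$ to $w$ consists of two directed paths that start at a common node, the \emph{top}. Its \emph{left part} ends at $u$ and its \emph{right part} ends at $w$. A \emph{system of treks} from $A$ to $B$ joins the nodes of $A$ bijectively to those of $B$. It has \emph{no sided intersection} if its left parts are pairwise node-disjoint and so are its right parts. A pair $(H_1,H_2)$ \emph{trek separates} $A$ from $B$ if no trek from $A$ to $B$ has both a left part avoiding $H_1$ and a right part avoiding $H_2$.

\section{Latent-Subgraph Criterion}\label{sec:lsc}

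The following definitions and theorem are Definitions 3.2 and 3.4 and Theorem 3.5 of \citet{sturma2025}.

\begin{definition}[Latent reachability]
Let $A\subseteq\cO$ and $H_1,H_2\subseteq\cL$. The set $\lr_{H_2,H_1}(A)$ consists of all $y\in\cO$ for which $G_\lat$ contains a trek from a node of $A$ to $y$ whose left part avoids $H_2$ and whose right part avoids $H_1$. The set $\elr_{H_2,H_1}(A)$ consists of the observed descendants, in $G$, of the nodes in $\lr_{H_2,H_1}(A)$.
\end{definition}

\begin{definition}[Latent-subgraph criterion]
Let $v\in\cO$, $Y,Z\subseteq\cO\setminus\{v\}$ and $H_1,H_2\subseteq\cL$. The tuple $(Y,Z,H_1,H_2)$ satisfies the \emph{latent-subgraph criterion} (LSC) for $v$ if the following hold.
\begin{itemize}
\item[(i)] $Z\cap\opa(v)=\emptyset$, $|Z|=|H_1|+|H_2|$ and $|Y|=|\opa(v)|+|Z|$.
\item[(ii)] $Y$ is disjoint from $Z\cup\{v\}$, and $(H_1,H_2)$ trek separates $Y$ from $Z\cup\{v\}$ in $G_\lat$.
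\item[(iii)] $G$ contains a system of treks from $Y$ to $\opa(v)\cup Z$ with no sided intersection in which all left parts, and all right parts ending in $Z$, lie in $G_\lat$.
\end{itemize}
\end{definition}

Each condition has one role in our proof. The count in (i) produces the error term $\zeta$, Condition~(ii) makes the instruments valid, and Condition~(iii) makes them relevant.

\begin{theorem}[LSC-identifiability; Sturma and Drton]\label{thm:main}
Let $(Y,Z,H_1,H_2)$ satisfy the LSC for $v\in\cO$. Assume that $\olambda_{uw}$ is rationally identifiable whenever $w\in Z\cup(Y\cap\elr_{H_2,H_1}(Z\cup\{v\}))$ and $u\in\opa(w)$. Then $\olambda_{pv}$ is rationally identifiable for every $p\in\opa(v)$.
\end{theorem}

Appendix~\ref{sec:proof} derives the theorem from Lemmas~\ref{lem:valid} and~\ref{lem:relevant} below.

\section{Validity and Relevance of the Instruments}\label{sec:tools}

This section constructs the error term and gives a condition for a matrix of covariances to be invertible. The two arguments are independent of each other.

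\subsection{Validity via Counting Equations}

In the solution of a linear system, every nonzero entry can be traced back to the input through nonzero entries.

\begin{lemma}\label{lem:support}
Let $x=\Gamma x+e$, where all principal minors of $I-\Gamma$ are nonzero. If $x_u\neq0$, then there is a sequence $u=u_0,\dots,u_m$, with $m\geq 0$, such that $\Gamma_{u_{i-1}u_i}\,x_{u_i}\neq0$ for $i=1,\dots,m$ and $e_{u_m}\neq0$.
\end{lemma}

\begin{proof}
Let $N$ consist of $u$ and all indices reachable from $u$ by steps from $j$ to $k$ with $\Gamma_{jk}x_k\neq0$. Then $\Gamma_{jk}x_k=0$ for $j\in N$ and $k\notin N$, so $(I-\Gamma_{N,N})x_N=e_N$. Since $x_N\neq0$, also $e_N\neq0$.
\end{proof}

\begin{lemma}[Validity]\label{lem:valid}
Let $A\subseteq\cO$ and $H_1,H_2\subseteq\cL$ with $|A|>|H_1|+|H_2|$. There is a nonzero $\xi\in\bF^V$, supported on $A$, such that $\zeta=\xi^\top\eta$ satisfies
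\begin{itemize}
\item[(a)] $\Cov(\eta_y,\zeta)=0$ for all $y\in\cO\setminus\lr_{H_2,H_1}(A)$,
\item[(b)] $\Cov(X_y,\zeta)=0$ for all $y\in\cO\setminus\elr_{H_2,H_1}(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\xi$ supported on $A$, we have $\zeta=a^\top\varepsilon$ with $a=(I-\Lambda_\lat)^{-1}\xi$. Put $b=\Cov(\eta,\zeta)$ and $c=\Cov(X_\cO,\zeta)$. By the definition of $a$, and by taking covariances with $\zeta$ in \eqref{eq:residuals},
\[
a=\Lambda_\lat\, a+\xi,\qquad
b=\Lambda_\lat^\top\, b+\Phi a,\qquad
c=\oLambda^\top c+b_\cO .
\]
By \eqref{eq:minors}, Lemma~\ref{lem:support} applies to each of these systems. Choose $\xi\neq0$ such that
\begin{equation}\label{eq:choice}
a_{H_2}=0\qquad\text{and}\qquad b_{H_1}=0.
\end{equation}
This is possible because \eqref{eq:choice} consists of $|H_1|+|H_2|$ homogeneous linear equations in the $|A|$ unknowns $\xi_A$.

(a) Let $y\in\cO$ with $b_y\neq0$. Lemma~\ref{lem:support} gives a directed path in $G_\lat$ from a node $k$ with $\phi_ka_k\neq0$ to $y$, at all of whose nodes $b$ is nonzero. Applied to $a_k\neq0$, it gives a directed path in $G_\lat$ from $k$ to a node $w$ with $\xi_w\neq0$, at all of whose nodes $a$ is nonzero. The two paths form a trek from $w\in A$ to $y$. By \eqref{eq:choice}, the path to $w$ avoids $H_2$ and the path to $y$ avoids $H_1$. Hence $y\in\lr_{H_2,H_1}(A)$.

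(b) Let $c_y\neq0$. Lemma~\ref{lem:support} gives a possibly trivial chain $u\rightsquigarrow\cdots\rightsquigarrow y$ with $u\in\cO$ and $b_u\neq0$. So $y$ is a descendant of $u$, and $u\in\lr_{H_2,H_1}(A)$ by (a). Hence $y\in\elr_{H_2,H_1}(A)$.
\end{proof}

\subsection{Relevance via Evaluation}

A rational function is nonzero as soon as it takes one nonzero value. The point of evaluation need not lie in $\Theta$.

\begin{lemma}[Relevance]\label{lem:relevant}
Let $\pi_1,\dots,\pi_n$ be a system of treks with no sided intersection. Suppose that $\pi_i$ runs from $y_i$ to $u_i$, with left part in a subgraph $G_i$ and right part in a subgraph $G_i'$. Then the matrix $M$ with entries $M_{ij}=\Cov\bigl(X^{G_i}_{y_i},X^{G_j'}_{u_j}\bigr)$ is invertible over $\bF$.
\end{lemma}

\begin{proof}
We have $M=L^\top\Phi R$, where the $i$-th column of $L$ is column $y_i$ of $(I-\Lambda_{G_i})^{-1}$, and the $j$-th column of $R$ is column $u_j$ of $(I-\Lambda_{G_j'})^{-1}$. Let $S=(s_1,\dots,s_n)$ list the tops of the treks, which are distinct, and let $L_S$ and $R_S$ be the square submatrices with rows $S$. The determinant of $M$ is a polynomial in $\phi$ over $\bR(\lambda)$. Setting $\phi$ to one on $S$ and to zero elsewhere turns it into $\det(L_S)\det(R_S)$. Since $\bR(\lambda)$ is a field, it suffices to show that each factor is nonzero, and by symmetry we need only treat $L_S$.

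Cut all cycles out of the left parts, so that they are disjoint paths without repeated nodes. Set $\lambda$ to one on their edges and to zero elsewhere. At this point each $\Lambda_{G_i}$ is nilpotent, so $L$ is defined, and $L_{ki}=\sum_{m\geq0}(\Lambda_{G_i}^m)_{ky_i}$ counts the directed paths from $k$ to $y_i$ in $G_i$ along edges of weight one. The paths of this kind that end at $y_i$ are exactly the final segments of the $i$-th left part. That part contains $s_i$ and no other top, so $L_S$ evaluates to the identity matrix.
\end{proof}

\begin{example}
In Example~\ref{ex:intro}, the instruments $(X_{v_1},X_{v_3},X_{v_2})$ are joined to the regressors $(X_{v_1},X_{v_3},\eta_{v_5})$ by the trivial treks at $v_1$ and $v_3$ and the trek $v_2\leftarrow h_2\to v_5$. Here $S=(v_1,v_3,h_2)$. We get $L_S=I$ by keeping only the edge $h_2\to v_2$, and $R_S=I$ by keeping only the edge $h_2\to v_5$.
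\end{example}

\begin{remark}
Lemma~\ref{lem:relevant} contains the theorem on trek separation in subgraphs of \citet[Theorem 6.4]{sturma2025}. That theorem is the case where each $G_i$ is either $G$ or one fixed subgraph, and each $G_i'$ is either $G$ or a second fixed subgraph.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof is shorter mainly because of where the linear conditions are imposed. \citet{sturma2025} look for a linear relation among columns of $\Omega$ that holds in the rows of all observed nodes separated from $Z\cup\{v\}$. This system is in general overdetermined. They therefore need an upper and a lower bound on ranks to solve it, and a further analysis of treks to pass to the instruments (their Claims 2--4). The system \eqref{eq:choice} is posed at the separating nodes themselves, where it is underdetermined. The only nondegeneracy left to check is $\xi_v\neq0$, which follows from relevance at no extra cost. The sets $\lr$ and $\elr$ then arise as the places where $\zeta$ can be correlated with a residual and with an observed variable, respectively.

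The second saving is Lemma~\ref{lem:relevant}, which takes the place of their Lemmas 6.1--6.3, Theorem 6.4 and Claim 5. The resulting identification formulas are the same as theirs, and their algorithm for checking the criterion is unaffected.

\appendix

\section{Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $P=\opa(v)$, $A=Z\cup\{v\}$ and $E=\elr_{H_2,H_1}(A)$. Define the regressors $U$ and the instruments $W$ by
\[
U=\begin{pmatrix}X_P\\ \eta_Z\end{pmatrix},
\qquad
W=\begin{pmatrix}X_{Y\setminus E}\\ \eta_{Y\cap E}\end{pmatrix}.
\]
Since $X=X^G$ and $\eta=X^{G_\lat}$, Lemma~\ref{lem:relevant} applied to the treks of Condition~(iii) shows that $\Cov(W,U)$ is invertible.

By Condition~(i), $|A|=|H_1|+|H_2|+1$, so Lemma~\ref{lem:valid} provides $\zeta=\xi_v\eta_v+\xi_Z^\top\eta_Z$ with $\xi\neq0$. Exchanging the two parts of each trek, we see from Condition~(ii) that $Y\cap\lr_{H_2,H_1}(A)=\emptyset$. Parts (a) and (b) of the lemma therefore give $\Cov(W,\zeta)=0$.

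If $\xi_v$ were zero, this would be a nontrivial linear relation among the columns of $\Cov(W,U)$. We may thus rescale $\xi$ so that $\xi_v=1$. By \eqref{eq:residuals},
\[
X_v=U^\top\beta+\zeta
\qquad\text{with}\qquad
\beta=\begin{pmatrix}\oLambda_{P,v}\\ -\xi_Z\end{pmatrix},
\]
and taking covariances with $W$ yields $\beta=\Cov(W,U)^{-1}\Cov(W,X_v)$.

By hypothesis, the residual $\eta_w=X_w-\sum_{u\in\opa(w)}\olambda_{uw}X_u$ is a $\bK$-linear combination of observed variables for every $w\in Z\cup(Y\cap E)$. Hence $\Cov(W,U)$ and $\Cov(W,X_v)$ have entries in $\bK$, and so does $\beta$. In particular, $\olambda_{pv}\in\bK$ for all $p\in P$.
\end{proof}

\end{document}
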